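# Allocating Discrete Multicast Layers with Binary Link Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** A layered multicast session can deliver only finitely many rates. The rate control algorithm of Kar, Sarkar and Tassiulas solves a continuous relaxation and rounds the result. We ask how well the discrete problem itself can be solved with their feedback, in which a memoryless link reports only whether it is overloaded. We allow arbitrary layer sizes and arbitrary nondecreasing utilities. We assume synchronous slots, and sessions divided into $k$ classes so that sessions sharing a link lie in different classes. For $k=2$, our algorithm uses an exactly optimal allocation in all but a vanishing fraction of the slots. For general $k$, suppose that an optimal allocation loses a fraction $\rho$ of the total demanded utility. With one parameter tuned to $\rho$, the algorithm obtains in the long run at least the fraction $\max_{2\le t\le k}(t/k)(1-t\rho/2)$ of that total, and the frequency of congestion tends to zero. No anonymous protocol has a better worst-case guarantee. Under the Unique Games Conjecture, improving it is NP-hard even for a centralized algorithm.

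**Keywords—** Flow control, Layered multicast, Integer programming, Binary feedback, Approximation.

## I. Introduction

Layered coding lets the members of a multicast group share one stream while receiving it at different qualities. Each receiver subscribes to an initial segment of the layers, and a link carries the layers wanted by anyone below it. When several sessions compete, the network must decide who gets which layers. A natural goal is to maximize the sum of the receiver utilities.

Kar, Sarkar and Tassiulas [1] gave an algorithm for this task that asks very little of the network. A link compares its total traffic with its capacity. If it is overloaded, one unit of penalty reaches one of the fastest downstream receivers of each session. With continuous rates and concave utilities, this feedback leads to the optimum.

The real problem is an integer program, which [1] handles by rounding. This can be costly when the layers are coarse. Let two sessions share a link of capacity 1, each with one receiver, one unit layer and utility $\ln(1+x)$. The relaxed optimum is $(1/2,1/2)$. Rounding down delivers nothing, and rounding up overloads the link.

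We ask whether such losses are inherent in the feedback. *How much of the discrete optimum can the receivers obtain if the links and junction nodes of [1] are left unchanged?*

We work with synchronous slots, and label the sessions with $k$ classes so that sessions sharing a link have different labels. Utilities are nondecreasing, but need not be concave. Our results are as follows.

1. With two classes, the fraction of slots in which the allocation is exactly optimal tends to one. This covers every network with two multicast groups, including the one simulated in [1].
2. With $k$ classes, one setting of a parameter gives long-run average utility at least $2/k$ times the optimum. Another keeps the lost utility within $k/2$ times the unavoidable loss. Together with the intermediate settings, these trace out an explicit curve. Congested slots have vanishing frequency in every case.
3. Every point of this curve is best possible for protocols whose receivers have no individual identities or private randomness. Under the Unique Games Conjecture (UGC), it is NP-hard to improve on any point, even with full knowledge of the network.

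Under that conjecture, therefore, binary feedback costs nothing in worst-case utility when compared with efficient centralized computation.

Section II states the discrete problem, and Section III describes the feedback and the main idea. The algorithm appears in Section IV and its guarantees in Section V. Section VI discusses implementation, and Section VII gives the matching impossibility results. Sections VIII and IX contain related work and conclusions. Proofs are in the appendices.

## II. Problem Statement

Let $L$, $M$ and $R$ be the sets of links, sessions and receivers. Session $m$ reaches its receivers $R_m$ over a fixed tree. Link $l$ has capacity $c_l$ and lies on the paths of the receivers in $S_l$. No path has more than $\bar L$ links.

The first $j$ layers of session $m$ have total bandwidth $h_m(j)\ge0$, where $h_m$ is increasing. Receiver $r$ chooses an integer *level* $y_r$ between $b_r$ and $B_r$. Its utility $U_r(y_r)$ is nondecreasing, and is normalized so that $U_r(b_r)=0$. The problem is

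$$\mathbf P:\qquad \text{maximize}\quad U(y)=\sum_{r\in R}U_r(y_r)$$

$$\text{subject to}\quad \sum_{m\in M}\ \max_{r\in S_l\cap R_m}h_m(y_r)\le c_l\qquad\forall l\in L. \tag{1}$$

An empty maximum is zero. Let $U^*$ be the optimal value, and put

$$W=\sum_{r\in R}U_r(B_r),\qquad \rho=1-U^*/W .$$

We assume $W>0$. Thus $W$ is the utility when every demand is met, and $\rho$ is the fraction of it that must be lost. We call $W-U(y)$ the *loss* of $y$. For video, it can represent the distortion caused by missing layers.

## III. Preliminaries

### A. Terminology

Time is divided into slots, and levels are constant within a slot. A link is *congested* in a slot if (1) fails for it.

We use the feedback of [1] with integral splitting factors. A congested link adds one to the penalty of every session crossing it. A junction node passes the accumulated penalty to one child of maximum rate, breaking ties arbitrarily. The effect is this:

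> For each congested link $l$ and each session $m$ using it, exactly one receiver in $S_l\cap R_m$ is *charged* one unit, and that receiver has the highest level in $S_l\cap R_m$.

At the end of slot $s$, receiver $r$ learns its total charge $p_r(s)\le\bar L$.

### B. Algorithm Requirements

Links must remain memoryless and observe only the traffic that they actually carry. Utility functions stay at the receivers. A receiver is not told which links are congested, or by how much.

We do use a common slot counter and a class label for each session. Some asymmetry is necessary, since the two receivers in the example of Section I must act differently.

### C. Solution Approach

A congestion event shows that the charged receivers cannot all keep their current top layers. Let $d_{r,j}\in[0,1]$ measure the extent to which receiver $r$ gives up layer $j$. Every feasible allocation, written as a 0–1 vector, then satisfies the *cover inequality*

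$$\sum_{r\text{ charged by }l}d_{r,y_r}\ \ge\ 1 .$$

Nobody in the network knows this inequality in full. However, each receiver in it knows its own term.

Now let a receiver take layer $j$ when $d_{r,j}$ is at most a threshold assigned to its class, and let the thresholds of the classes add up to less than one. Then the current $d$ violates every cover inequality that congestion reveals. The penalties tell the receivers how to move toward satisfying it.

The thresholds also decide how much utility is delivered at a given $d$. Sweeping them through a suitable table therefore discovers the constraints and rounds the solution at the same time.

## IV. An Optimization Algorithm

### A. Notation

For $b_r<j\le B_r$, let $w_{r,j}=U_r(j)-U_r(j-1)\ge0$. Let $\nu$ be the number of such pairs $(r,j)$, and let $A=\max w_{r,j}$. Receiver $r$ keeps a vector $d_r$ in

$$Z_r=\{d_r:\ 0\le d_{r,b_r+1}\le\dots\le d_{r,B_r}\le1\}.$$

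We write $[\,\cdot\,]_{Z_r}$ for Euclidean projection onto $Z_r$, and $\chi(r)\in\{1,\dots,k\}$ for the class of the session of $r$.

### B. An Iterative Algorithm

Slots are grouped into frames. Frame $n$ has $Q_n$ slots and a table of thresholds $\tau_{i,s}\ge0$, one for each class $i$ and slot $s$. Initially $d^{(1)}=0$. In slot $s$ of frame $n$, receiver $r$ chooses

$$y_r(s)=\max\big(\{b_r\}\cup\{j:\ d^{(n)}_{r,j}\le\tau_{\chi(r),s}\}\big). \tag{2}$$

It attributes any penalty to the top layer that it holds in that slot:

$$\bar p^{(n)}_{r,j}=\frac1{Q_n}\sum_{s:\ y_r(s)=j}p_r(s),\qquad b_r<j\le B_r. \tag{3}$$

At the end of the frame, it sets

$$d_r^{(n+1)}=\big[\,d_r^{(n)}-\lambda_n\big(w_r-K_n\bar p_r^{(n)}\big)\big]_{Z_r}. \tag{4}$$

Here $\lambda_n>0$ is a step-size and $K_n>0$ scales the penalty, as in [1].

### C. Conditions on the Thresholds

For a real parameter $t\in[2,k]$, define

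$$g_t(z)=\frac tk\Big(1-\frac{tz}2\Big).$$

A table with $Q$ slots is a *$(t,\delta)$-table*, where $0<\delta<1$, if

$$\sum_{i=1}^k\tau_{i,s}\le1-\delta\qquad\forall s, \tag{5}$$

$$\frac1Q\,\big|\{s:\tau_{i,s}\ge z\}\big|\ \ge\ g_t(z)-2\delta\qquad\forall i,\ \forall z\in[0,1]. \tag{6}$$

For $k=t=2$, we use two opposite ramps:

$$\tau_{1,s}=\frac{s-1}Q,\qquad\tau_{2,s}=\frac{Q-s}Q,\qquad\delta=\frac1Q. \tag{7}$$

For this table, the left side of (6) equals $1-\lceil Qz\rceil/Q$, which lies in $[1-z-\delta,\,1-z]$.

*Lemma 1:* For every $k\ge2$, $t\in[2,k]$, $\delta\in(0,1)$ and integer $Q>\ln(2k)/(2\delta^2)$, there is a $(t,\delta)$-table with $Q$ slots.

The proof is in Appendix I. The tables depend on neither the network nor the utilities.

## V. Convergence Analysis

### A. Assumptions

Throughout this section we assume the following.

*Assumption 1 (Feasibility):* The allocation $y_r=b_r$, $r\in R$, satisfies (1).

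*Assumption 2 (Classes):* There are $k\ge2$ classes, and sessions that share a link belong to different classes.

A network with $k$ sessions satisfies Assumption 2, however large its groups are.

We call the parameters *diminishing* if $\lambda_n$ is nonincreasing, $Q_n$ is nondecreasing, $Q_{2n}=O(Q_n)$, and

$$\delta_n\to0,\qquad K_n\delta_n\to\infty,\qquad n\lambda_n\to\infty,\qquad\lambda_nK_n\le\frac{\delta_n}{k\bar L}. \tag{8}$$

One example is $\delta_n=1/\lceil1+n^{1/4}\rceil$, $K_n=\sqrt n$ and $\lambda_n=\delta_n/(k\bar LK_n)$. Here $Q_n$ is $1/\delta_n$ for the table (7), and otherwise the least size allowed by Lemma 1.

### B. Exact Convergence with Two Classes

*Theorem 1:* Let $k=2$, and run (2)–(4) with the tables (7) and diminishing parameters.

(a) The fraction of the first $T$ slots in which the allocation is an optimal solution of $\mathbf P$ tends to 1 as $T\to\infty$.

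(b) If $\mathbf P$ has a unique optimal solution, then for all large $n$ that solution is obtained from $d^{(n)}$ by applying (2) with threshold $1/2$.

No relation between the layer sizes and the capacities is needed. In particular, the theorem covers the geometrically spaced layers studied in [1].

### C. Approximate Convergence with More Classes

Define

$$f_k(\rho)=\max_{2\le t\le k}g_t(\rho)=\begin{cases}1-k\rho/2,&0\le\rho\le1/k,\\[2pt] 1/(2k\rho),&1/k\le\rho\le1/2,\\[2pt] 2(1-\rho)/k,&1/2\le\rho\le1.\end{cases} \tag{9}$$

Let $D_n=\langle w,d^{(n)}\rangle$.

*Theorem 2:* Run (2)–(4) with diminishing parameters, using a $(t_n,\delta_n)$-table in frame $n$. Then the fraction of the first $T$ slots in which some link is congested tends to zero. Moreover, let $\underline U$ be the limit inferior of the average utility over the first $T$ slots.

(a) If $t_n=t$ for all $n$, then $\underline U\ge W g_t(\rho)$. In particular,

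$$\underline U\ge\frac2k\,U^*\quad\text{for }t=2,\qquad\quad W-\underline U\le\frac k2\,(W-U^*)\quad\text{for }t=k .$$

The best choice of $t$ gives $\underline U\ge Wf_k(\rho)$.

(b) If $t_n$ maximizes $g_t(D_n/W)$ over $t\in[2,k]$, then $\underline U\ge Wf_k(\rho)$.

The bounds remain true if congested slots are counted as worthless. Part (a) needs no feedback beyond the penalties. Part (b) needs no knowledge of $\rho$, but the ratio $D_n/W$ must be aggregated and broadcast once per frame.

Intermediate values of $t$ can be much better than the extremes. At $\rho=2/k$ with $k\ge4$, the two extreme settings guarantee less than $2W/k$, whereas (9) guarantees $W/4$.

### D. Convergence Time with Constant Parameters

*Theorem 3:* Use a fixed $(t,\delta)$-table and constants $\lambda,K$ with $\lambda K\le\delta/(k\bar L)$. Put $E=\nu/(2\lambda n)+\lambda AW/2$. Over the first $n$ frames, the average utility is at least

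$$Wg_t(\rho)-2\delta W-kE/2,$$

and the average number of congested links is at most $2(\rho W+E)/(K\delta)$.

For example, suppose that each receiver has at most $J$ optional layers and $U_r(B_r)\le1$. For $0<\epsilon<1$, take $\delta=\epsilon$, $K=\epsilon^{-2}$ and $\lambda=\epsilon^3/(k\bar L)$. After $k\bar LJ/\epsilon^4$ frames, the average utility is at least $Wg_t(\rho)-(2+k/2)\epsilon|R|$. The average number of congested links is at most $4\epsilon|R|$. The time needed for a given accuracy per receiver thus does not depend on the number of receivers.

Theorems 1–3 are proved in Appendix II.

## VI. Distributed Implementation

### A. Link and Node Algorithms

Links and junction nodes act as in the measurement-based version of [1]. Receivers request whole layers, so the traffic carried is exactly the traffic requested. Each source announces the current threshold of its class.

*Receiver $r$'s algorithm:*

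1. At the start of a slot, subscribe to the layers given by (2).
2. At the end of the slot, add the penalty received to a counter for the top layer held. Ignore the penalty at level $b_r$.
3. At the end of the frame, apply (4) and clear the counters.

A receiver keeps one variable and one counter per layer. The projection in (4) is an isotonic regression followed by clipping, and takes linear time.

### B. Implementation Issues

Frames need not be consecutive. With two classes, one may insert long pauses in which the threshold is $1/2$ and no updates occur. If the optimum is unique, Theorem 1(b) shows that all sufficiently late pauses are optimal and free of congestion. The theorem does not tell the receivers when this stage has begun.

With three or more classes, the algorithm may keep alternating between allocations. Theorem 2 concerns their average.

Class labels can be dropped at some cost. Suppose only that each link carries at most $k$ sessions, and give every session the threshold $(1-\delta_n)/k$. Lemmas 2 and 3 in Appendix II still apply. Every missing layer has $d^{(n)}_{r,j}>(1-\delta_n)/k$, so the loss in frame $n$ is at most $kD_n/(1-\delta_n)$. The proof of Theorem 2 then bounds the long-run loss by $k(W-U^*)$.

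## VII. Impossibility Results

The networks in this section have one layer of unit bandwidth per session. The limits therefore apply even to linear utilities.

Call a protocol *anonymous* if the level chosen by a receiver is a function of:

- its session and its own data $(b_r,B_r,U_r)$;
- its earlier penalties;
- any information broadcast identically to all receivers, such as the slot number, common random bits or network statistics.

Both versions of the algorithm in Theorem 2 are anonymous.

*Theorem 4:* For every $k\ge2$, $\rho_0\in(0,1)$ and $\epsilon>0$, there is a network with $k$ sessions and $U^*\ge(1-\rho_0-\epsilon)W$ on which every anonymous protocol has utility at most $(f_k(\rho_0)+\epsilon)W$ in every slot without congestion.

Identities or richer feedback would remove this obstacle, but a computational one remains at the same place.

*Theorem 5:* Assume the UGC. For every $k\ge3$, rational $\rho_0\in(0,1)$ and sufficiently small $\epsilon>0$, it is NP-hard to distinguish networks with $k$ sessions and $U^*\ge(1-\rho_0-\epsilon)W$ from those with $U^*\le(f_k(\rho_0)+\epsilon)W$.

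Taking $\rho_0=1/2$ and $\rho_0=1/k$ shows that the factors $2/k$ and $k/2$ in Theorem 2 are optimal in both senses. Time-sharing cannot evade these bounds, since an average of feasible utilities never exceeds the largest of them.

Theorem 1 applies when the graph of sessions that share links is bipartite. This is the precise limit of exact tractability, unless P = NP.

*Proposition 1:* Fix a non-bipartite graph $H$. Problem $\mathbf P$ is NP-hard even when the sessions are the vertices of $H$ and only adjacent sessions share links.

These results are proved in Appendix III.

## VIII. Related Work

The feedback mechanism and the form of (4) come from [1]. Deb and Srikant [2] gave a related primal algorithm for continuous rates. The closest work on the discrete problem is by Kar and Tassiulas [3], who combine Lagrangian relaxation with dynamic programming and use link prices. Sarkar and Tassiulas [4] study discrete layers under fairness objectives of max-min type, and Talebi et al. [5] smooth the staircase utilities of scalable video. Learning about congestion by trying a layer goes back to [6], and source-synchronized trials appear in [7]. We know of no earlier rate control algorithm with the guarantees of Theorems 1 and 2.

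Our rounding laws build on combinatorial optimization. With two classes, a centralized exact solution follows from the minimum-cut method of Hochbaum and Naor [8]. The factor $k/2$ for vertex covers in $k$-partite hypergraphs is due to Lovász [9], and Aharoni, Holzman and Krivelevich [10] developed the threshold method and proved the factor tight. For integer $t$, our tables apply this rounding to $t$ of the classes at a time. The factor $2/k$ for independent sets in $k$-colored graphs is due to Hochbaum [11]. For other $t$ we use a theorem of Wang and Wang [12].

These methods start from an explicit list of constraints. Here the constraints are never known, and the rounding itself finds violated ones through the penalties. Once they are found, the distance estimate is the classical one for subgradient methods [13].

Distributed covering algorithms that exchange explicit messages achieve a factor equal to the constraint size [14]. This is the analogue of the label-free variant in Section VI-B. Göös and Suomela [15] show that a single nearly optimal bipartite vertex cover cannot be computed locally in sublogarithmic time. Theorem 3 is consistent with this because it concerns an average over slots.

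Guruswami, Sachdeva and Saket [16] proved UGC-hardness of improving the factor $k/2$. Kumar et al. [17] showed in general how integrality gaps for strict constraints lead to UGC-hardness. Theorem 5 follows their method, with a cyclic test similar to Svensson's [18]. What it adds is the complete curve (9), which we have not seen before. The symmetry argument for Theorem 4 is in the style of Angluin [19].

## IX. Concluding Remarks and Future Work

With a common clock and class labels, the feedback of [1] solves the discrete allocation problem for two classes. For more classes it attains the curve (9), which is optimal among anonymous protocols and, under the UGC, among efficient algorithms.

These are worst-case statements. When utilities are concave, layers are fine and many sessions share a link, rounding the continuous optimum can do far better than (9). It would be useful to have one protocol with both guarantees. Our analysis also assumes that feedback is exact and arrives within its slot, and we have not treated measurement errors or longer delays.

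## Appendix I: Threshold Tables

Let $F_t$ be the law of a variable that is uniform on $[0,2/t]$ with probability $t/k$ and zero otherwise. We first construct a random vector $(\theta_1,\dots,\theta_k)$ with sum 1 and all marginals $F_t$.

*Integer $t$.* Let $u$ be uniform on $[0,1)$, and let braces denote fractional parts. The vectors

$$(u,\ 1-u)\qquad\text{and}\qquad(u,\ \{u+\tfrac12\},\ 1-\{2u\})$$

have uniform coordinates, with sums $1$ and $3/2$. Concatenating such vectors gives $t$ uniform coordinates with sum $t/2$. Multiply them by $2/t$, append $k-t$ zeros, and apply an independent uniform cyclic shift.

*General $t$.* We use the following theorem [12]. Suppose that a law has a monotone density on $[0,b]$, vanishes elsewhere, and has mean in $[b/k,\ b-b/k]$. Then there are $k$ random variables with this law whose sum is constant.

Replace the atom of $F_t$ at zero by a uniform law on $[0,\eta]$, where $0<\eta<2/t$. The result has a nonincreasing density on $[0,2/t]$. Its mean is $1/k+(1-t/k)\eta/2$, which lies in $[1/k,1/t]$. Since $t\ge2$ and $k\ge2$, the theorem applies with $b=2/t$. The resulting vectors lie in $[0,1]^k$, and any weak limit point as $\eta\to0$ is the required vector.

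*Proof of Lemma 1:* We have $\Pr(\theta_i\ge z)\ge g_t(z)$ for all $z\ge0$. Since $\theta_i\le2/t$,

$$\Pr\big((1-\delta)\theta_i\ge z\big)\ \ge\ \Pr(\theta_i\ge z+2\delta/t)\ \ge\ g_t(z)-\delta .$$

Fill the $Q$ slots with independent copies of $(1-\delta)\theta$. Then (5) holds. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function of a coordinate differs from the true one by more than $\delta$ somewhere with probability at most $2e^{-2Q\delta^2}$. As $2ke^{-2Q\delta^2}<1$, some outcome satisfies (6) for every class. □

## Appendix II: Proofs of Theorems 1–3

Fix an optimal allocation $y^*$. Set $d^*_{r,j}=1$ if $j>y_r^*$, and $d^*_{r,j}=0$ otherwise. Then $d_r^*\in Z_r$ and $\langle w,d^*\rangle=\rho W$.

Let $e_n=\|d^{(n)}-d^*\|$, so that $e_n^2\le\nu$. Let $C_n$ be the average number of congested links over the slots of frame $n$, and let $\bar U_n$ be the average utility.

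*Lemma 2:* We have $\langle\bar p^{(n)},d^{(n)}-d^*\rangle\le-\delta_nC_n$ and $\|\bar p^{(n)}\|^2\le k\bar LC_n$.

*Proof:* Consider a link $l$ that is congested in slot $s$. Let $v$ be the 0–1 vector with a one at $(r,y_r(s))$ for each receiver $r$ that is charged by $l$ and has $y_r(s)>b_r$. By (3), $Q_n\bar p^{(n)}$ is the sum of these $Q_nC_n$ vectors.

The charged receivers belong to different classes. Hence (2) and (5) give

$$\langle v,d^{(n)}\rangle\le1-\delta_n .$$

Each charged receiver determines the load of its session on $l$. If $y_r^*\ge y_r(s)$ held for all of them, then $y^*$ would also overload $l$. So some charged receiver has $b_r\le y_r^*<y_r(s)$, which gives

$$\langle v,d^*\rangle\ge1 .$$

Subtracting and summing proves the first claim.

Each $v$ has at most $k$ ones, so the entries of $\bar p^{(n)}$ add up to at most $kC_n$. Each entry is at most $\bar L$. This proves the second claim. □

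*Lemma 3:* If $\lambda_nK_n\le\delta_n/(k\bar L)$, then

$$D_n-\rho W+\frac{K_n\delta_n}2\,C_n\ \le\ \frac{e_n^2-e_{n+1}^2}{2\lambda_n}+\frac{\lambda_nAW}2. \tag{10}$$

*Proof:* Both $w$ and $\bar p^{(n)}$ are nonnegative. Therefore

$$\|w-K_n\bar p^{(n)}\|^2\le\|w\|^2+K_n^2\|\bar p^{(n)}\|^2\le AW+K_n^2k\bar LC_n .$$

Projection does not increase the distance to $d^*$. By (4) and Lemma 2,

$$e_{n+1}^2\le e_n^2-2\lambda_n(D_n-\rho W)-2\lambda_nK_n\delta_nC_n+\lambda_n^2AW+\lambda_n^2K_n^2k\bar LC_n .$$

The last term is at most $\lambda_nK_n\delta_nC_n$. Rearranging gives (10). □

*Lemma 4:* If frame $n$ uses a $(t,\delta)$-table, then $\bar U_n\ge Wg_t(D_n/W)-2\delta W$.

*Proof:* The entries of $d_r^{(n)}$ are nondecreasing. So $r$ holds layer $j$ in slot $s$ exactly when $d^{(n)}_{r,j}\le\tau_{\chi(r),s}$. By (6),

$$\bar U_n\ge\sum_{r,j}w_{r,j}\big(g_t(d^{(n)}_{r,j})-2\delta\big).$$

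The claim follows because $g_t$ is affine and $\sum w_{r,j}=W$. □

*Proof of Theorem 3:* Let $\bar D$ and $\bar C$ be the averages of $D_j$ and $C_j$ over the first $n$ frames. Averaging (10) gives

$$\bar D+K\delta\bar C/2\le\rho W+E .$$

Since $\bar D\ge0$, the congestion bound follows. Since $\bar C\ge0$, we also have $\bar D\le\rho W+E$. Now apply Lemma 4, noting that $g_t$ has slope $-t^2/(2k)\ge-k/2$. □

*Proof of Theorem 2:* Let $T_n=Q_1+\dots+Q_n$. The conditions on $Q_n$ give $nQ_n=O(T_n)$. An incomplete last frame is therefore negligible. Also, (8) implies $\lambda_n\to0$.

The numbers $Q_j/\lambda_j$ are nondecreasing, so summation by parts gives

$$\sum_{j\le n}\frac{Q_j}{\lambda_j}\,(e_j^2-e_{j+1}^2)\le\frac{\nu Q_n}{\lambda_n}=o(T_n).$$

Multiplying (10) for frame $j$ by $Q_j$ and summing, we obtain

$$\frac1{T_n}\sum_{j\le n}Q_j\Big(D_j+\frac{K_j\delta_j}2\,C_j\Big)\le\rho W+o(1). \tag{11}$$

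All terms are nonnegative and $K_j\delta_j\to\infty$. Hence $T_n^{-1}\sum_{j\le n}Q_jC_j\to0$, which proves the claim about congestion.

By (11), the weighted average of $D_j/W$ has limit superior at most $\rho$. Part (a) now follows from Lemma 4.

In part (b), Lemma 4 gives $\bar U_j\ge Wf_k(D_j/W)-2\delta_jW$. The function $f_k$ is continuous, convex and nonincreasing. Jensen's inequality and (11) complete the proof. □

*Proof of Theorem 1:* There are finitely many allocations. Choose $\gamma>0$ so that every feasible, non-optimal allocation has utility at most $U^*-\gamma$. Every allocation $y$ then satisfies

$$U(y)\le U^*-\gamma\,\mathbf 1[y\text{ is not an optimal solution}]+(W+\gamma)\,\mathbf 1[y\text{ is infeasible}]. \tag{12}$$

For $k=t=2$, we have $Wg_t(\rho)=U^*$. Averaging (12) over slots and applying Theorem 2 proves (a).

For (b), let $\phi_n$ be the fraction of slots in frame $n$ with $y\ne y^*$. Under (7), layer $(r,j)$ is held in a fraction of the slots between $1-d^{(n)}_{r,j}-\delta_n$ and $1-d^{(n)}_{r,j}$. Since $e_n^2\le\nu$, it follows that

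$$\phi_n\ \ge\ \|d^{(n)}-d^*\|_\infty-\delta_n\ \ge\ e_n^2/\nu-\delta_n .$$

It also follows that $\bar U_n\ge W-D_n-\delta_nW$. Combining this with (12),

$$D_n-\rho W\ \ge\ \gamma\phi_n-(W+\gamma)C_n-\delta_nW .$$

For large $n$, we have $K_n\delta_n\ge2(W+\gamma)$. Substitution in (10) then yields

$$e_{n+1}^2\le\Big(1-\frac{2\gamma\lambda_n}\nu\Big)e_n^2+o(\lambda_n).$$

Since $\lambda_n\to0$ and $\sum\lambda_n=\infty$, we get $e_n\to0$. Once $e_n<1/2$, the threshold $1/2$ recovers $y^*$. □

## Appendix III: Proofs of the Impossibility Results

We specify a network by listing its bottleneck links and the receivers that use them. Each such link will be used by at most one receiver of each session.

Every list of this kind can be realized. Give each bottleneck its own two end nodes. Route each receiver from its source through its bottlenecks, using private connecting links of ample capacity. Paths within a session meet only at the source, so they form a tree. The penalty of a receiver is the number of congested links on its path.

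### A. The Construction

A *$q$-system* consists of a finite set $V$, a probability weight $\omega$ on $V$, and a collection of tuples $(v_0,\dots,v_{q-1})\in V^q$. A subset of $V$ *contains* a tuple if it contains all of its entries. A partial map $\varphi:V\to\mathbb Z_q$ is *coherent* if, within each tuple, $\varphi(v_s)-s$ has the same value for all $s$ at which it is defined.

Given a $q$-system and an integer $1\le\beta<q$, we build a network with $k$ sessions.

- Session $i$ has a receiver $(i,v,a)$ for each $v\in V$ and $a\in\{1,\dots,\beta\}$. It has levels 0 and 1, and its unit layer is worth $\omega(v)/(k\beta)$. Thus $W=1$.
- Call a vector $(a_1,\dots,a_k)\in\{0,\dots,\beta\}^k$ *heavy* if $\sum a_i\ge q$. There is one link for each pair of a tuple and a heavy vector. It is used by the receivers
$$(i,\,v_{s_i},\,a_i)\quad\text{with }a_i>0,\qquad s_i=-(a_1+\dots+a_{i-1})\bmod q .$$
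Its capacity is one less than the number of these receivers.

Given an allocation, the *profile* of $v$ is the vector whose $i$th entry is the largest $a$ for which $(i,v,a)$ is served. The entry is zero if there is no such $a$.

*Lemma 5:* (a) If some coherent map is undefined on weight at most $\eta$, then

$$U^*\ge1-\eta-\frac{\beta+1}{2q}.$$

(b) For a feasible allocation $y$, the set of elements with any given heavy profile contains no tuple. Moreover,

$$U(y)\le\frac q{k\beta}+\omega\{v:\ \text{the profile of }v\text{ is heavy}\}.$$

*Proof:* (a) Choose $x\in\mathbb Z_q$ uniformly. Leave $(i,v,a)$ unserved if $\varphi(v)$ is undefined, or if $\varphi(v)+x\in\{0,\dots,a-1\}$ modulo $q$. Serve everyone else. The expected loss is at most $\eta+(\beta+1)/(2q)$.

It remains to show that every link has an unserved receiver. This is immediate if $\varphi$ is undefined at one of the elements involved. Otherwise, coherence gives $c\in\{0,\dots,q-1\}$ with $\varphi(v_{s_i})+x\equiv c+s_i$ whenever $a_i>0$. Since the vector is heavy, some $i$ satisfies

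$$a_1+\dots+a_{i-1}\le c<a_1+\dots+a_i .$$

Then $a_i>0$, and $c+s_i$ lies in $\{0,\dots,a_i-1\}$ modulo $q$. That receiver is unserved.

(b) If all entries of a tuple had the same heavy profile, every receiver on the corresponding link would be served, contradicting feasibility. For the bound, the receivers belonging to $v$ contribute at most $\omega(v)$ in any case. They contribute at most $\omega(v)q/(k\beta)$ if the profile of $v$ is not heavy. □

*Choice of parameters.* For $\rho_0\in[1/k,1/2]$, take $\beta=\lceil2\rho_0q\rceil-1$. Choose $q$ so large that $\beta\ge1$ and

$$\frac{\beta+1}{2q}\le\rho_0+\frac\epsilon2,\qquad\frac q{k\beta}\le f_k(\rho_0)+\frac\epsilon2. \tag{13}$$

It suffices to prove Theorems 4 and 5 in this range, because the other cases follow by padding.

- If $\rho_0<1/k$, scale the network for $1/k$ to total utility $k\rho_0$. Add to one session a receiver worth $1-k\rho_0$ on a private link of ample capacity. Up to $\epsilon$, the two bounds become $1-\rho_0$ and $1-k\rho_0/2$.
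- If $\rho_0>1/2$, scale the network for $1/2$ to total utility $2(1-\rho_0)$. Add a receiver worth $2\rho_0-1$ behind a private link of capacity $1/2$. Up to $\epsilon$, the bounds become $1-\rho_0$ and $2(1-\rho_0)/k$.

*Proof of Theorem 4:* Take $V=\mathbb Z_q$ with uniform weight, and the tuples $(c,c+1,\dots,c+q-1)$ for $c\in\mathbb Z_q$. The identity map is coherent. So $U^*\ge1-\rho_0-\epsilon$, by Lemma 5(a) and (13).

The shift $(i,v,a)\mapsto(i,v+1,a)$ preserves sessions and utilities. It also permutes the bottleneck links and preserves their capacities. By induction on the slots, the levels and penalties under an anonymous protocol are invariant under this shift.

All elements therefore have the same profile. In a slot without congestion, Lemma 5(b) shows that this profile is not heavy. The utility is then at most $q/(k\beta)\le f_k(\rho_0)+\epsilon$. □

### B. Computational Hardness

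We use two results from the literature.

*The UGC in the equivalent form of Khot and Regev [21].* An instance is a bipartite graph with sides $X,Y$, in which all vertices of $Y$ have the same degree. Each edge $e=(x,x')$, with $x\in X$ and $x'\in Y$, carries a permutation $\pi_e$ of an alphabet $\Sigma$. A labeling $\ell$ satisfies $e$ if $\ell(x')=\pi_e(\ell(x))$. For every $\zeta>0$, there is an alphabet for which it is NP-hard to distinguish these cases:

- YES: some labeling satisfies all edges at each vertex of a set $Y'\subseteq Y$ with $|Y'|\ge(1-\zeta)|Y|$.
- NO: no labeling satisfies more than a fraction $\zeta$ of the edges.

*Mossel's theorem [22], in the form used in [17].* For a function $F$ on a finite product space with Efron–Stein decomposition $\sum_SF_S$, put

$$\mathrm{Inf}_c^{\Delta}(F)=\sum_{S\ni c,\ |S|\le\Delta}\|F_S\|_2^2 .$$

This quantity is convex in $F$. If $0\le F\le1$, its sum over $c$ is at most $\Delta$.

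Let $\Omega$ be finite, and let $\mu$ be a law on $\Omega^q$ with equal marginals. Suppose that its support is connected under changes of one coordinate at a time. Then for every $\eta>0$ there are $\xi>0$ and $\Delta$, independent of $\Sigma$, with the following property. If $F:\Omega^\Sigma\to[0,1]$ has mean at least $\eta/2$ and $\mathrm{Inf}_c^\Delta(F)\le\xi$ for all $c$, then

$$\mathbb E\prod_{s=0}^{q-1}F(z_s)>0\qquad\text{for }(z_0,\dots,z_{q-1})\sim\mu^{\otimes\Sigma}.$$

*Lemma 6:* Assume the UGC. For every $q\ge2$ and rational $\eta\in(0,1)$, it is NP-hard to distinguish $q$-systems that have a coherent map undefined on weight at most $\eta$ from those in which every set of weight at least $\eta$ contains a tuple.

*Proof:* Let $\Omega=\mathbb Z_q\cup\{*\}$. To sample $\mu$, choose $a\in\mathbb Z_q$ uniformly and form $(a,a+1,\dots,a+q-1)$. Then replace each entry independently by $*$ with probability $\eta/2$. All marginals equal one law $\mu_0$. The support is connected, since entries can be turned into stars one at a time. Let $\xi,\Delta$ be given by Mossel's theorem, and choose

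$$\zeta<\min\{\eta/2,\ \eta\xi^2/(8\Delta)\}.$$

Given a unique game, let $V=Y\times\Omega^\Sigma$, weighted by the uniform law times $\mu_0^{\otimes\Sigma}$. For $z\in\Omega^\Sigma$ and an edge $e$, define $z^e$ by $z^e(\pi_e(c))=z(c)$.

Take any $x\in X$, any edges $e_s=(x,x_s')$ for $0\le s<q$, not necessarily distinct, and any $(z_0,\dots,z_{q-1})$ in the support of $\mu^{\otimes\Sigma}$. For each such choice, include the tuple whose entries are $(x_s',z_s^{e_s})$. The system has polynomial size.

In the YES case, set $\varphi(x',z)=z(\ell(x'))$ whenever $x'\in Y'$ and this entry is not a star. The map is undefined on weight at most $\zeta+\eta/2\le\eta$. On a tuple, its defined values are $z_s(\ell(x))$. These have the form $a+s$ for a common $a$, so $\varphi$ is coherent.

In the NO case, suppose that a set $V'$ of weight at least $\eta$ contains no tuple. Let $G_{x'}(z)$ be the indicator of $(x',z)\in V'$. Let $F_x(z)$ be the average of $G_{x'}(z^e)$ over the edges $e=(x,x')$ at $x$.

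Choose $x$ with probability proportional to its degree. With probability at least $\eta/2$, the mean of $F_x$ is at least $\eta/2$. Since $V'$ contains no tuple, $\mathbb E\prod_sF_x(z_s)=0$. By Mossel's theorem, each such $x$ has a coordinate $c_x$ with $\mathrm{Inf}_{c_x}^\Delta(F_x)>\xi$.

Influences are convex and at most 1. Hence at least a fraction $\xi/2$ of the edges $e=(x,x')$ at such an $x$ satisfy

$$\mathrm{Inf}^\Delta_{\pi_e(c_x)}(G_{x'})\ge\xi/2 .$$

Each $G_{x'}$ has at most $2\Delta/\xi$ coordinates with influence this large. Label $x'$ with a uniformly chosen one, if there is any, and label $x$ with $c_x$. Label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least

$$\frac\eta2\cdot\frac\xi2\cdot\frac\xi{2\Delta}>\zeta,$$

a contradiction. □

*Proof of Theorem 5:* Choose $q,\beta$ as in (13), and a positive rational $\eta\le\epsilon/(2(\beta+1)^k)$. Apply the construction to the systems of Lemma 6.

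In the first case of that lemma, Lemma 5(a) gives $U^*\ge1-\rho_0-\epsilon$. In the second, Lemma 5(b) shows that each heavy profile of a feasible allocation occupies weight less than $\eta$. Hence

$$U^*\le\frac q{k\beta}+(\beta+1)^k\eta\le f_k(\rho_0)+\epsilon .\qquad\square$$

*Proof of Proposition 1:* Let $H$ contain a cycle of length $2j+1$. Given a graph, replace every edge by a path of length $2j+1$. This raises the independence number by exactly $j$ for each original edge [23].

Map all original vertices to one vertex of the cycle, and wind each new path once around the cycle. Make each vertex of the subdivided graph a receiver of the session to which it is mapped, with one unit layer worth 1. Make each edge a link of capacity 1, used by its two endpoints.

Only adjacent sessions share links. The feasible allocations are exactly the independent sets of the subdivided graph, so $U^*$ determines the independence number of the original graph. □
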